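# When Does the Bayesian Score for Adjustment Sets Converge? A Necessary and Sufficient Condition with Missing Covariates and Growing Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized trial can reveal whether a covariate set removes confounding from an observational study. The Overlap algorithm of Triantafillou, Jabbari and Cooper does this by computing the posterior probability that the set is an adjustment set. This probability is known to converge when the two studies have equal size, measure the same fixed variables, and are scored in closed form. Convergence when the trial omits covariates, so that the score must be computed by sampling, was left open. We let the two sample sizes, the sizes of the measured and omitted covariate tables, and the number of sampling iterations all vary. For the saturated network, with balanced cells and a growing number of records per trial stratum, we give one explicit condition that is necessary and sufficient for consistency. We also determine the rate of convergence for valid sets and the order of the smallest bias that the score detects. For general networks, we give conditions under which a single posterior draw suffices.

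## 1 INTRODUCTION

Observational records can predict an outcome $Y$ under an intervention on a treatment $X$, provided that we condition on an adjustment set $\mathbf Z$. The records alone usually cannot tell us whether $\mathbf Z$ is such a set. Triantafillou et al. (2023) therefore combine two sources:

1. Observational data $D_o$, with $N_o$ records of $X$, $Y$ and all of $\mathbf Z=\mathbf Z_b\cup\mathbf Z_o$.
2. Experimental data $D_e$, with $N_e$ records of $X$, $Y$ and only $\mathbf Z_b$.

Their Algorithm 1 fits a Bayesian network to $D_o$ and draws $I$ parameter vectors from its posterior. It turns each draw into a prediction for the trial by the adjustment formula, and averages the resulting likelihoods. This gives a probability $P(\mathcal H^a_{\mathbf Z}\mid D_o,D_e)$ that $\mathbf Z$ is an adjustment set.

Their Theorem 1 states that this probability converges to the correct value when $\mathbf Z_o=\emptyset$, $N_o=N_e\to\infty$, and the variables are fixed. The method, however, is meant for small trials that omit many covariates. We ask for which sample sizes, table sizes and values of $I$ it is consistent.

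Two scenarios show that the answer is not "always". Let the omitted covariates have about $N_o^{3/4}$ configurations, modelled by a full table, and let everything else about the variables be fixed. With a trial of size $N_o^{1/2}$, we prove that the score is consistent, even with $I=1$. With a larger trial of size $N_o^{2/3}$, it can reject a valid set with high probability, even with exact integration. The larger trial detects the small bias that the prior puts into the observational estimate, and the score reads this as confounding.

This paper contributes the following.

1. We give a necessary and sufficient condition for consistency with the saturated network, together with rates and the detection boundary (Theorem 1).
2. We prove convergence for any network that represents the observational distribution. Omitted covariates enter only through the number of network parameters (Theorem 2).
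3. We show that faithfulness does not make an invalid set detectable, but that almost every parameter value does (Proposition 3). This settles the open convergence question for Algorithm 1 in the regime for which it was designed (Corollary 4).

Section 2 defines the score and Section 3 states the results. Section 4 compares them with earlier work, and Section 5 works out special cases. Proofs are in the Appendix.

## 2 PRELIMINARIES

All variables are discrete. The treatment has $|X|\ge2$ values and the outcome has $r\ge2$ values, and both numbers are fixed. The covariates are pre-treatment: none is a descendant of $X$ or $Y$. Thus $\mathbf Z$ is an adjustment set when it blocks every backdoor path.

We write $z$ for a value of $\mathbf Z_b$ and $u\in\{1,\dots,s\}$ for a value of $\mathbf Z_o$, with $s=1$ if $\mathbf Z_o=\emptyset$. A *stratum* is a pair $j=(x,z)$. There are $q$ strata, and $d=q(r-1)$.

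The data sets are independent i.i.d. samples, $D_o$ from $P$ and $D_e$ from $Q$. They come from one population, so $Q(z)=P(z)$ and $Q(y\mid j)=P(y\mid do(x),z)=:\psi_j(y)$. With $|\cdot|$ the Euclidean norm, define the adjusted prediction and the *gap* by

$$\phi^*_j(y)=\sum_u P(u\mid z)\,P(y\mid x,z,u),\qquad \Delta=\frac1q\sum_j|\psi_j-\phi_j^*|^2. \tag{1}$$

If $\mathbf Z$ is an adjustment set, then $\Delta=0$.

**The score.** Take a Bayesian network on $(\mathbf Z,X,Y)$ with independent uniform Dirichlet priors, as in the experiments of Triantafillou et al. (2023). Let $\Pi$ be its posterior given $D_o$. Substituting a draw $P_\theta$ for $P$ in Eq. 1 gives a prediction $\phi=(\phi_j)_j$. If $n_{jy}$ are the trial counts, its likelihood is $\mathcal L(\phi)=\prod_{j,y}\phi_j(y)^{n_{jy}}$. Let $p_0$ be the integral of $\mathcal L$ under independent uniform priors on the $\phi_j$. From independent draws $\phi^1,\dots,\phi^I$, the algorithm computes

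$$B=\frac1{p_0}\cdot\frac1I\sum_{i=1}^I\mathcal L(\phi^i),\qquad P(\mathcal H^a_{\mathbf Z}\mid D_o,D_e)=\frac B{1+B}. \tag{2}$$

We write $I=\infty$ for exact integration against $\Pi$. The *saturated network* treats $\mathbf Z_b$ and $\mathbf Z_o$ as single nodes and uses the complete DAG in the order $\mathbf Z_b,\mathbf Z_o,X,Y$. With $s=1$ and $I=\infty$, it gives the closed-form score of the original theorem.

We study sequences of problems in which $N_o,N_e,q,s,I$ and the causal model may all change.

**Assumption 1 (Regularity).** *There are constants $\kappa\ge1$ and $\eta\in(0,1]$ such that, along the sequence and for all $j,u,y$:*

- *(A1) $1/\kappa\le qQ(j)\le\kappa$ and $\psi_j(y)\ge1/\kappa$;*
- *(A2) $1/\kappa\le sP(u\mid j)\le\kappa$ and $P(y\mid j,u)\ge1/\kappa$;*
- *(A3) $\eta\le qP(j)\le1/\eta$.*

Every fixed, strictly positive pair $(P,Q)$ is regular. For given sequences $N_o,N_e,q,s,I$, we call the score *consistent* if its posterior probability has the following limits in probability. It tends to 1 along every regular sequence in which $\mathbf Z$ is an adjustment set. It tends to 0 along every regular sequence with $\liminf\Delta>0$.

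## 3 CONVERGENCE OF THE OVERLAP SCORE

### 3.1 The Saturated Network

The numbers of records per stratum are

$$m=N_o/q,\qquad n=N_e/q,\qquad h=\min(m,n).$$

With $\log_+t=\max(\log t,0)$, define

$$\gamma=\frac{N_o}{N_e}\log h,\qquad \Lambda=\gamma+\log_+\min\{h,\ \gamma I^{2/d}\}. \tag{3}$$

**Theorem 1.** *Use the saturated network, and let $N_o,N_e,q,s$ and $1\le I\le\infty$ vary in any way such that $h\to\infty$. The score is consistent if and only if*

$$1+\frac{s^2}{m}=o(\Lambda). \tag{4}$$

*More precisely:*

*(a) Suppose Eq. 4 holds. Along every regular sequence with $\Delta=o(\Lambda/m)$, and in particular for adjustment sets,*
$$\log B=(1+o_P(1))\,\frac d2\log h .$$

*(b) Suppose Eq. 4 holds. Along every regular sequence with $m\Delta/\Lambda\to\infty$, there is a $c>0$ such that, with probability tending to one,*
$$\log B\le-c\,\Delta\min(N_o,N_e)\to-\infty .$$

*(c) Suppose Eq. 4 fails. For every $\alpha>0$ there is a regular sequence in which $\mathbf Z$ is an adjustment set and, for infinitely many terms,*
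$$\Pr(\log B\le-q\log h)\ge1-\alpha .$$

By (a) and (b), $\Lambda/m$ is the resolution of the score: much smaller gaps are accepted and much larger gaps are rejected. Eq. 4 compares it with two errors in the observational prediction, the variance $1/m$ and the squared prior bias $s^2/m^2$. The score is consistent exactly when both lie below its resolution.

### 3.2 General Networks

A sparse network can handle many more omitted covariates than a full table. The next result puts no bound on $s$ and uses neither (A2) nor (A3).

**Theorem 2.** *Assume (A1) and $n\to\infty$. Let $P$ be strictly positive, with $P(x\mid z,u)\ge1/\kappa$. Use any nonrandom sequence of networks such that $P$ factorizes according to the network, and let $K$ be its number of free parameters. For every choice of $1\le I\le\infty$:*

*(a) If $\Delta=0$, then $\log B\ge\frac d2\log n-O_P(q+KN_e/N_o)$. Hence the posterior probability tends to 1 if $KN_e/N_o=o(q\log n)$.*

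*(b) If $\liminf\Delta>0$ and $q\log n+K\log N_o=o(N_o)$, then for some $c>0$ we have $\log B\le-c\min(N_o,N_e)$ with probability tending to one.*

### 3.3 From the Gap to the Graph

To obtain a graphical conclusion, invalid sets must have $\Delta>0$. This is the *adjustment faithfulness* assumption of Triantafillou et al. (2023). Their Theorem 4 asserts that it follows from faithfulness when $\mathbf Z_o=\emptyset$, but the following example shows that it is a separate condition.

Let a hidden variable $H$ be uniform on $\{1,2,3\}$. For $X,Y\in\{0,1\}$, set

$$P(X=1\mid H)=H/4,\qquad P(Y=1\mid X,H)=(1+X+\mathbf 1\{H=2\})/4 .$$

No marginal or conditional independence holds among $H,X,Y$, and the empty set is not an adjustment set. Yet $P(H=2\mid x)=1/3$, so $P(Y=1\mid x)=P(Y=1\mid do(x))$. By Theorem 1(a), the posterior probability of the empty set tends to 1. Such examples are exceptional.

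**Proposition 3.** *Fix a causal DAG, possibly with hidden nodes, in which each variable has finitely many states and at least two. Suppose the pre-treatment set $\mathbf Z$ is not an adjustment set. Then, for Lebesgue-almost every choice of conditional probability tables, $\Delta>0$ for every split $\mathbf Z=\mathbf Z_b\cup\mathbf Z_o$.*

**Corollary 4.** *Fix such a DAG, any pre-treatment set $\mathbf Z=\mathbf Z_b\cup\mathbf Z_o$, and positive randomization probabilities. Let the network be learned from $D_o$ so that, with probability tending to one, $P$ factorizes according to it. Let $N_o,N_e\to\infty$ with $N_e=o(N_o\log N_o)$. Then, for almost every choice of tables and every choice of $I\ge1$,*

$$P(\mathcal H^a_{\mathbf Z}\mid D_o,D_e)\ \xrightarrow{\ P\ }\ \begin{cases}1&\text{if }\mathbf Z\text{ is an adjustment set,}\\0&\text{otherwise.}\end{cases}$$

By Theorem 1, the restriction on $N_e$ cannot be weakened for the saturated network with bounded $I$.

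## 4 RELATED WORK

**Scoring adjustment sets.** The sampling score originates with Triantafillou and Cooper (2021). The closest result to ours is Theorem 1 of Triantafillou et al. (2023), which is the case $s=1$, $I=\infty$, $N_o=N_e$ with $q$ fixed. Lelova et al. (2025) extend it to two populations. Their convergence theorem also assumes fixed variables measured in both studies, equal sample sizes and a closed-form score. Lungu et al. (2026) obtain posterior rates from observational and interventional data in bivariate linear Gaussian models, with proportional sample sizes. To our knowledge, no earlier result covers the sampled score with omitted covariates or says when it fails.

**Large tables.** Moreno et al. (2010) study the consistency of Bayes factors in linear models of growing dimension. The difficulty of Bayesian adjustment over many strata goes back to Robins and Ritov (1997). Daly-Grafstein and Gustafson (2021) describe the prior bias of the saturated model, and Zeng et al. (2024) give minimax lower bounds for effect estimation with many covariate categories. The existence of the bias is therefore known. Theorem 1 locates the point at which it changes the decision.

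**Sampling approximations.** Chatterjee and Diaconis (2018) determine how many draws importance sampling needs for an accurate estimate. We ask only for the correct decision, which tolerates large errors in the estimate. Our upper bound uses the fractional moment argument familiar from the random energy model of Derrida (1981).

**Generic parameters.** Shpitser et al. (2010) show that an invalid set gives a biased formula in some model. Proposition 3 builds such a model on prescribed state spaces. It follows the path constructions and the measure-zero argument of Geiger et al. (1990) and Meek (1995).

## 5 EXAMPLES

Table 1 evaluates Eq. 4 in four settings.

*Table 1: Conditions for consistency of the saturated network when $h\to\infty$.*

| Setting | Consistent if and only if |
|---|---|
| $s=1$, $I=\infty$ | always |
| $N_e=O(N_o)$, any $I$ | $q s^2N_e=o\big(N_o^2\log(N_e/q)\big)$ |
| $N_e\ge N_o$, $I=\infty$ | $qs^2=o\big(N_o\log(N_o/q)\big)$ |
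| $q$ and $s$ fixed | $I\,\big(N_o\log\min(N_o,N_e)/N_e\big)^{d/2}\to\infty$ |

**Small trials.** The second row gives the two scenarios of the Introduction. Its condition does not involve $I$, so in this regime more sampling cannot restore consistency.

**A repair.** Changing the prior odds can restore it. In the setting of Theorem 2, suppose $N_e=O(N_o)$ and $K\log N_o=o(N_o)$. Give $\mathcal H^a_{\mathbf Z}$ the prior log odds $N_e\sqrt{K/N_o}$. This term dominates $KN_e/N_o$ and is $o(N_e)$. By Theorem 2, the posterior probability then has the correct limit in both cases. This repairs the second scenario, where $K$ has order $N_o^{3/4}$.

**Sparse trials.** The hypothesis $h\to\infty$ cannot simply be dropped. Take $s=1$, $N_e=q\to\infty$ and $m\to\infty$, with uniform strata and binary $X,Y$. In $D_o$, let $X$ equal a hidden fair coin $H$. Let $Y=1$ with probability $\epsilon$ if $X=H$, and $3\epsilon$ otherwise. Then $\phi^*_j(1)=\epsilon$ and $\psi_j(1)=2\epsilon$, so the gap is fixed and positive.

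With probability tending to one, at least $q/2$ trial strata are nonempty, and then $p_0\le2^{-q/2}$. Since $\psi_j\le2\phi_j^*$, Eq. 13 in the Appendix gives $\mathbb E[-\log\mathcal L(\phi)]\le2q(\mathrm{Ent}(\epsilon)+o(1))$, where Ent is the binary entropy. For small $\epsilon$, Jensen's and Markov's inequalities give $B\ge2^{q/4}$ with probability at least $1/2$ for all large $q$. So the invalid set is accepted.

## 6 CONCLUSIONS

The Overlap score converges with omitted covariates, unequal sample sizes, growing tables and few posterior draws. For the saturated network, Eq. 4 marks exactly where this stops. The characterization assumes uniform Dirichlet priors, balanced cells and $h\to\infty$. For general networks we have only sufficient conditions, and we allow a data-dependent structure only when the variables are fixed. Sparse strata and continuous covariates remain open.

## A PROOFS

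### A.1 Proof of Theorem 1

Lemma 5 expresses $B$ through the distance between the posterior draws and the trial frequencies. Lemma 6 bounds the posterior density of the prediction above and below by Gaussian functions, with constants that do not depend on $s$. Lemma 7 controls their centers and scales. Lemmas 8 and 9 then bound $B$ from both sides.

**Notation.** Put

$$k=r-1,\quad \sigma=s^2/m,\quad J=I^{2/d},\quad \delta_j=|\psi_j-\phi_j^*|,\quad M_j=N_oP(j)+s.$$

We may assume $\log h\ge1$. We write $\|\cdot\|_p$ for the $L^p$ norm over data and draws, and $\mathbb E_\Pi$ for posterior expectation. In Lemmas 5, 6, 7 and 9, all constants, including those in $O_P$, depend only on $|X|$, $r$, $\kappa$ and the moment order. Their independence of $\eta$ is needed for part (c).

We use the standard bounds for a binomial count $N$ with mean $\mu$:

$$\|N+1\|_p\le C(\mu+1),\qquad\|(N+1)^{-1}\|_p\le C/(\mu+1). \tag{5}$$

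As $\mu\to\infty$, the ratio $(N+1)/(\mu+1)$ and its reciprocal tend to 1 in every $L^p$.

Let $n_j=\sum_yn_{jy}$, and let $\hat\psi_j$ be the trial frequencies, chosen arbitrarily if $n_j=0$. Define

$$T(\phi)=\log\frac{\mathcal L(\hat\psi)}{\mathcal L(\phi)}=\sum_jn_j\mathrm{KL}(\hat\psi_j\|\phi_j),\qquad W=\sum_jn_j|\hat\psi_j-\psi_j|^2 .$$

Then $\mathbb EW\le q$.

**Lemma 5.** *Under (A1), for any network:*

*(i) $\log B=\frac d2\log n+\log\big(\frac1I\sum_ie^{-T(\phi^i)}\big)+O_P(q)$.*

*(ii) $T(\phi)\ge\frac14\sum_j(n_j+1)|\phi_j-\psi_j|^2-\frac12(W+q)$. If $\max_j|\phi_j-\psi_j|\le\rho\le1/(2\kappa)$, then $T(\phi)\le4\kappa(W+N_e\rho^2)$.*

*(iii) $\log B\ge\frac d2\log n-O_P\big(q+N_e\sum_jQ(j)\,\mathbb E\,\mathrm{KL}(\psi_j\|\phi_j)\big)$.*

*Proof.* (i) We have $p_0=\prod_j\big[k!\prod_yn_{jy}!/(n_j+k)!\big]$. Stirling's formula in the form $\log t!=t\log t-t+\frac12\log(t+1)+O(1)$ holds for all integers $t\ge0$. It gives

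$$\log\frac{p_0}{\mathcal L(\hat\psi)}=\sum_j\Big[\tfrac12\sum_y\log(n_{jy}+1)-(k+\tfrac12)\log(n_j+1)\Big]+O(q).$$

By Eq. 5 and $|\log t|\le t+1/t$, each logarithm on the right is within $C$ of $\log n$ in $L^1$. The right side is therefore $-\frac d2\log n+O_P(q)$.

(ii) For the lower bound, use Pinsker's inequality, then $|\hat\psi_j-\phi_j|^2\ge\frac12|\psi_j-\phi_j|^2-|\hat\psi_j-\psi_j|^2$, and finally $|\psi_j-\phi_j|^2\le2$. For the upper bound, use $\mathrm{KL}\le\chi^2$ and $\phi_j(y)\ge1/(2\kappa)$.

(iii) By Jensen's inequality, the middle term in (i) is at least $-\frac1I\sum_iT(\phi^i)$. The draws are independent of $D_e$, so

$$\mathbb ET(\phi)=\mathbb ET(\psi)+N_e\sum_jQ(j)\,\mathbb E\,\mathrm{KL}(\psi_j\|\phi_j).$$

By (ii), $\mathbb ET(\psi)\le4\kappa q$. Since $T\ge0$, Markov's inequality applies. □

We now describe the saturated posterior. Observational counts are written $N_{juy},N_{ju},N_{zu},N_z$. Put $b_{juy}=N_{juy}+1$ and $A_{ju}=N_{ju}+r$. Under $\Pi$, the vectors

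$$\theta_{ju}\sim\mathrm{Dir}(b_{ju}),\qquad w_z\sim\mathrm{Dir}((N_{zu}+1)_u)$$

are all independent. Call their means $\mu_{ju}$ and $\hat w_z$. Suppressing the index $z$ on $w$, define

$$\phi_j=\sum_uw_u\theta_{ju},\qquad\bar\phi_j=\sum_uw_u\mu_{ju},\qquad\hat\phi_j=\sum_u\hat w_u\mu_{ju},$$

$$R_j=\sum_{u,y}\frac{A_{ju}^2}{b_{juy}},\qquad V_j=\sum_u\frac{w_u^2}{A_{ju}},\qquad S_j=\frac1{N_z+s}+\sum_u\frac{\hat w_u^2}{A_{ju}} .$$

Let $f_j(\cdot\mid w)$ be the density of $\phi_j$ given $w$, on the $k$-dimensional hyperplane that contains the simplex.

We use two published facts. Linear images of log-concave laws are log-concave (Prékopa, 1973). Since $b_{juy}\ge1$, this makes $f_j(\cdot\mid w)$ log-concave. Also, a log-concave density on $\mathbb R^k$ with covariance $\Sigma$ is bounded by $C_k(\det\Sigma)^{-1/2}$ (Lovász and Vempala, 2007, Theorem 5.14).

**Lemma 6.** *For every $D_o$:*

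*(i) $\mathbb E_\Pi e^{v\cdot(\phi_j-\hat\phi_j)}\le e^{4S_j|v|^2}$ for all $v$. The same holds with $\bar\phi_j$ in place of $\phi_j$.*

*(ii) The posterior density of $\phi$ at $(t_j)_j$ is at most $\prod_jCR_j^{k/2}\exp(-c|t_j-\hat\phi_j|^2/S_j)$.*

*(iii) If $t$ is a probability vector with all entries at least $1/(2\kappa)$, then*
$$f_j(t\mid w)\ge cV_j^{-k/2}\exp(-CR_j|t-\bar\phi_j|^2).$$

*Proof.* We drop the index $j$.

(i) Dirichlet vectors are known to be sub-Gaussian (Marchal and Arbel, 2017). We need the following form. If $D\sim\mathrm{Dir}(\beta)$ and $\beta_+=\sum_l\beta_l$, then

$$\mathbb Ee^{v\cdot(D-\mathbb ED)}\le\exp(4\max_lv_l^2/\beta_+). \tag{6}$$

If $\max|v_l|>\beta_+/2$, this follows from $v\cdot(D-\mathbb ED)\le2\max|v_l|$. Otherwise, multiply $D$ by an independent $\mathrm{Gamma}(\beta_+)$ variable, which produces independent $\mathrm{Gamma}(\beta_l)$ coordinates. Jensen's inequality gives $\mathbb Ee^{v\cdot D}\le\prod_l(1-v_l/\beta_+)^{-\beta_l}$. Now use $-\log(1-t)\le t+t^2$ for $|t|\le1/2$.

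Apply Eq. 6 first to $w$ given the $\theta_u$, and then to each $\theta_u$. This proves the claim for $\phi$. The claim for $\bar\phi=\mathbb E_\Pi[\phi\mid w]$ follows from Jensen's inequality.

(ii) For a unit vector $v$ with $\sum_yv_y=0$, the Dirichlet covariance gives $\mathrm{Var}(v\cdot\theta_u)\ge\min_y\mu_{uy}/(A_u+1)$. By Cauchy–Schwarz,

$$\mathrm{Var}(v\cdot\phi\mid w)\ge\sum_u\frac{w_u^2\min_yb_{uy}}{2A_u^2}\ge\frac1{2R}.$$

Hence $f=f(\cdot\mid w)$ satisfies $\sup f\le CR^{k/2}$.

For any $v$, the function $g(t)=f(t)e^{v\cdot(t-\bar\phi)}$ is log-concave. Therefore

$$\sqrt{g(t)}\int\sqrt g\le\int g\big(\tfrac{t+t'}2\big)\,dt'=2^k\int g .$$

By Jensen's inequality, $\int\sqrt g\ge(\sup f)^{-1/2}\int f(t')e^{v\cdot(t'-\bar\phi)/2}dt'\ge(\sup f)^{-1/2}$. Also $(\int g)^2\le\mathbb E_\Pi[e^{2v\cdot(\phi-\bar\phi)}\mid w]$. Together these give

$$f(t\mid w)\le CR^{k/2}e^{-v\cdot(t-\hat\phi)}\,\mathbb E_\Pi\big[e^{2v\cdot(\phi-\hat\phi)-v\cdot(\bar\phi-\hat\phi)}\mid w\big].$$

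By Jensen's inequality, Cauchy–Schwarz and (i), the last factor has $L^{|X|}$ norm over $w$ at most $e^{C'S|v|^2}$. Taking $v=(t-\hat\phi)/(2C'S)$ bounds the $L^{|X|}$ norm of $f(t\mid w)$ by $CR^{k/2}e^{-c|t-\hat\phi|^2/S}$.

The $|X|$ strata that share a value $z$ are independent given $w_z$. Hölder's inequality bounds their joint density by the product of these norms. Different values of $z$ are independent.

(iii) We move the Dirichlet means so that $\phi$ has mean $t$. Let $\lambda=\min(1,4\kappa|t-\bar\phi|)$ and $\zeta=t+(1/\lambda-1)(t-\bar\phi)$, with $\zeta=t$ if $\lambda=0$. Then $\zeta$ is a probability vector with entries at least $1/(4\kappa)$, and $(1-\lambda)\bar\phi+\lambda\zeta=t$.

Set $b'_u=(1-\lambda)b_u+\lambda A_u\zeta$. Its entries sum to $A_u$ and satisfy $b'_{uy}\ge b_{uy}/(4\kappa)$ and $|b'_{uy}-b_{uy}|\le\lambda A_u$. Since the totals agree,

$$\mathrm{KL}\big(\mathrm{Dir}(b_u')\|\mathrm{Dir}(b_u)\big)=\sum_y\Big[\log\frac{\Gamma(b_{uy})}{\Gamma(b'_{uy})}-(b_{uy}-b'_{uy})(\log\Gamma)'(b'_{uy})\Big]\le C\lambda^2\sum_y\frac{A_u^2}{b_{uy}} .$$

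The inequality uses Taylor's theorem and $(\log\Gamma)''(x)\le1/x+1/x^2$.

Let $\tilde f$ be the density of $\phi$ when the $\theta_u$ are independent $\mathrm{Dir}(b'_u)$. By data processing, $\mathrm{KL}(\tilde f\|f)\le C\lambda^2R$. The law $\tilde f$ has mean $t$ and total variance at most $V$, so its differential entropy is at most $\frac k2\log(CV)$. Concavity of $\log f$ gives

$$\log f(t)\ge\int\tilde f\log f=\int\tilde f\log\tilde f-\mathrm{KL}(\tilde f\|f)\ge-\tfrac k2\log(CV)-C\lambda^2R.\qquad\square$$

Define $U_j=\max\{1,\ R_j/M_j,\ M_jS_j,\ n/(n_j+1)\}$.

**Lemma 7.** *Under (A1) and (A2):*

*(i) $\|U_j\|_p\le C$ and $\mathbb EV_j\le C/M_j$. If $n\to\infty$ and $\min_jM_j/s\to\infty$, then $\max_j\Pr(U_j>C_0)\to0$ for a constant $C_0$.*

*(ii) Each of $\phi_j,\bar\phi_j,\hat\phi_j$ is within $C(M_j^{-1/2}+s/M_j)$ of $\phi^*_j$ in $L^4$.*

*(iii) $\mathbb E\,\mathrm{KL}(\psi_j\|\phi_j)\le C(\delta_j^2+1/M_j+s^2/M_j^2)$.*

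*Proof.* (i) By Eq. 5, the variables $sA_{ju}/M_j$ and $sb_{juy}/M_j$ and their reciprocals have bounded moments of every order. Eq. 5 also gives

$$\|(N_z+s)^{-1}\|_p\le\frac C{N_oP(z)+s}\le\frac C{M_j}.$$

By (A2), $P(u\mid z)\le\kappa/s$, so $\|\hat w_u\|_p\le C/s$. Hölder's and Minkowski's inequalities now bound $\|U_j\|_p$. Since $\mathbb E_\Pi w_u^2\le2\hat w_u^2$, we have $\mathbb E_\Pi V_j\le2S_j$.

Under the growth conditions, all expected counts diverge uniformly. Divide each summand of $R_j$ or $S_j$ by its value at the expected counts. The ratio tends to 1 in $L^1$, uniformly, and so the same is true of the sums. At the expected counts, $R_j/M_j$ and $M_jS_j$ are bounded. The term $n/(n_j+1)$ is treated in the same way.

(ii) Write $\theta^*_{ju}=P(\cdot\mid j,u)$. Then

$$\hat\phi_j-\phi_j^*=\sum_u\frac{(N_{zu}+1)(\theta^*_{ju}-\phi^*_j)}{N_z+s}+\xi_j+\sum_u\frac{\hat w_u(\mathbf 1-r\theta^*_{ju})}{A_{ju}}, \tag{7}$$

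where $\xi_j(y)=\sum_u\hat w_u\,(N_{juy}-N_{ju}\theta^*_{ju}(y))/A_{ju}$.

Given $N_z$, the numerator of the first term is a sum of $N_z$ independent, centered, bounded vectors, plus a vector of norm at most $\sqrt2s$. Hoeffding's inequality gives the required bound for this term.

Given all treatments and covariates in $D_o$, $\xi_j$ is a sum of independent centered vectors whose squared bounds total at most $2S_j$. Hence $\|\xi_j\|_4\le CM_j^{-1/2}$.

The last term has $L^4$ norm at most $Cs/M_j$, by the moment bounds in (i). This proves the claim for $\hat\phi_j$. Lemma 6(i) extends it to $\phi_j$ and $\bar\phi_j$.

(iii) Write the divergence as $\sum_y[\psi\log(\psi/\phi)-\psi+\phi]$. If $\phi_j(y)\ge1/(2\kappa)$, the summand is at most $2\kappa(\psi-\phi)^2$. Otherwise $\psi-\phi\ge1/(2\kappa)$, and the summand is at most $\log(1/\phi)$. Thus

$$\mathrm{KL}(\psi_j\|\phi_j)\le C|\psi_j-\phi_j|^2\max_y\phi_j(y)^{-1/4}.$$

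Convexity and the Beta moment formula give

$$\mathbb E_\Pi\phi_j(y)^{-1/2}\le\sum_u\hat w_u\frac{\Gamma(b_{juy}-\frac12)\Gamma(A_{ju})}{\Gamma(b_{juy})\Gamma(A_{ju}-\frac12)}\le C\sum_u\hat w_u\sqrt{A_{ju}/b_{juy}},$$

which has bounded expectation. Apply Cauchy–Schwarz and (ii). □

From Eq. 3 we have $\Lambda\le\gamma+\log h\le2(m/h)\log h$. Consequently Eq. 4 implies $s=o(m)$, and then $M_j\asymp m$ under (A3).

**Lemma 8.** *Along a regular sequence with $\omega:=1+\sigma+m\Delta=o(\Lambda)$, we have $\log B\ge(1-o_P(1))\frac d2\log h$.*

*Proof.* By passing to subsequences, it suffices to treat two cases.

*Case 1: $\omega=o(\gamma)$.* Lemmas 5(iii) and 7(iii) give $\log B\ge\frac d2\log n-O_P(q+qn\omega/m)$. Here $n\ge h$ and $n\omega/m=(\omega/\gamma)\log h=o(\log h)$.

*Case 2: $\gamma=O(\omega)$.* Now $\omega=o(\log h)$ and $\log(\gamma J)/\omega\to\infty$. Since $\log\gamma\le\gamma=O(\omega)$, also $(\log J)/\omega\to\infty$.

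Fix $\epsilon>0$. Define $\rho$ by $m\rho^2=\min(1,\epsilon\gamma)$, and let $E=\{\max_j|\phi_j-\psi_j|\le\rho\}$. Eventually $\rho\le1/(2\kappa)$. Given $w$, the $\phi_j$ are independent. Integrate Lemma 6(iii) over each ball, use $\log(mV_j)\le mV_j$, and apply Jensen's inequality over $w$:

$$\log\Pi(E)\ge\frac d2\log(m\rho^2)-C\sum_j\mathbb E_\Pi\Big[1+mV_j+R_j\big(|\psi_j-\bar\phi_j|^2+1/m\big)\Big].$$

By Lemma 7, the sum has expectation $O(q\omega)$. Hence

$$\log(I\,\Pi(E))\ge\frac d2\log\min(J,\epsilon\gamma J)-O_P(q\omega),$$

which tends to infinity in probability. By Chebyshev's inequality, with probability tending to one, a fraction at least $\Pi(E)/2$ of the draws lies in $E$. For $I=\infty$ the fraction is exactly $\Pi(E)$.

On $E$, Lemma 5(ii) gives $T\le4\kappa(W+\epsilon q\log h)$. Also $nm\rho^2=\min(n,\epsilon m\log h)\ge h$ eventually. Lemma 5(i) now yields

$$\log B\ge\frac d2\log h-4\kappa\epsilon q\log h-O_P(q\omega).$$

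Since $\omega=o(\log h)$ and $\epsilon$ is arbitrary, the claim follows. □

For $0<\tau\le1$, define

$$F_\tau=\sum_j\min(\tau n,M_j)\,|\psi_j-\hat\phi_j|^2/U_j .$$

**Lemma 9.** *Under (A1) and (A2),*

$$\log B\le\frac k2\sum_j\log\min(n,M_j)-cF_1+O_P(q). \tag{8}$$

*If $\Lambda\ge\log h$, then $\Lambda\ge(m/h)\log h$. If $\Lambda<\log h$, then $h=m$, the number $\tau=\max(1,\gamma)/\log h$ satisfies $m/n\le\tau\le1$, and*

$$\tau\log B\le2d\Lambda+\frac k2\sum_j\log\frac{M_j}m-cF_\tau+O_P(q). \tag{9}$$

*Proof.* For $\tau\le1$ we have $(\frac1I\sum_ie^{-T(\phi^i)})^\tau\le I^{-\tau}\sum_ie^{-\tau T(\phi^i)}$. Markov's inequality, conditional on the data, gives

$$\tau\log\Big(\frac1I\sum_ie^{-T(\phi^i)}\Big)\le(1-\tau)\log I+\log\mathbb E_\Pi e^{-\tau T}+O_P(1).$$

For $I=\infty$ we use only $\tau=1$ and omit the term in $I$.

To bound $\mathbb E_\Pi e^{-\tau T}$, combine Lemma 5(ii), Lemma 6(ii) and the identity

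$$\int_{\mathbb R^k}e^{-a|t-\psi_j|^2-a'|t-\hat\phi_j|^2}dt=\Big(\frac\pi{a+a'}\Big)^{k/2}\exp\Big(-\frac{aa'}{a+a'}|\psi_j-\hat\phi_j|^2\Big).$$

Here $a=\tau(n_j+1)/4\ge\tau n/(4U_j)$ and $a'=c/S_j\ge cM_j/U_j$. We also have $R_j\le U_jM_j$, $aa'/(a+a')\ge\frac12\min(a,a')$, and $W+\sum_j\log U_j=O_P(q)$. With Lemma 5(i), we obtain

$$\tau\log B\le\frac d2\big[\tau\log n+(1-\tau)\log J\big]-\frac k2\sum_j\log\Big(1+\frac{\tau n}{M_j}\Big)-cF_\tau+O_P(q). \tag{10}$$

Taking $\tau=1$ gives Eq. 8.

If $\Lambda\ge\log h$, then $\Lambda\ge\max(\gamma,\log h)=(m/h)\log h$.

Suppose $\Lambda<\log h$. Then $\gamma<\log h$, so $n>m=h$. Also $\gamma J<h$, so $I$ is finite and $\log(\gamma J)\le\Lambda$. For the stated $\tau$, put $g=m/(\tau n)=\min(1,\gamma)$. In Eq. 10, use $-\log(1+\tau n/M_j)\le\log g+\log(M_j/m)$. The coefficient of $d/2$ becomes

$$\tau\log(ng)+(1-\tau)\log(Jg)\le2\tau\log h+\Lambda\le2+3\Lambda,$$

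because $ng=m/\tau\le h^2$. This gives Eq. 9. □

**Proof of Theorem 1.**

*(a)* Lemma 8 gives the lower bound. Since $M_j\asymp m$ and $F_1\ge0$, Eq. 8 gives $\log B\le\frac d2\log h+O_P(q)$.

*(b)* Take $\tau=1$ if $\Lambda\ge\log h$, and take $\tau$ as in Lemma 9 otherwise. In both cases $\tau n\ge h$, so

$$F_\tau\ge ch\sum_{j:\,U_j\le C_0}\big(\tfrac12\delta_j^2-|\hat\phi_j-\phi_j^*|^2\big).$$

By Lemma 7(i), the omitted strata contribute $o_P(q\Delta)$ to $\sum_j\delta_j^2$. By Lemma 7(ii),

$$\sum_j|\hat\phi_j-\phi_j^*|^2=O_P\big(q(1+\sigma)/m\big)=o_P(q\Delta).$$

Thus $F_\tau\ge cqh\Delta$ with probability tending to one.

If $\Lambda\ge\log h$, then $h\Delta/\log h\ge m\Delta/\Lambda\to\infty$, and Eq. 8 gives $\log B\le O_P(q\log h)-cqh\Delta$. If $\Lambda<\log h$, then $h=m$, and Eq. 9 gives $\tau\log B\le O_P(q\Lambda)-cqm\Delta$, where $\Lambda\to\infty$ by Eq. 4. In each case the negative term diverges and dominates. Since $\tau\le1$ and $qh=\min(N_o,N_e)$, part (b) follows.

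*(c)* Pass to a subsequence on which $\Lambda\le L(1+\sigma)$ for a constant $L\ge1$. Let $\mathbf Z_b,\mathbf Z_o,X,Y$ be independent, with uniform covariates. Let $P(Y=1)=1/(2r)$, with the other outcomes equally likely. Let one treatment $x_0$ have probability $\eta/|X|$, where $\eta\le1/2$ will be chosen below, with the other treatments equally likely. Randomize uniformly in the trial.

There is no backdoor path, so $\mathbf Z$ is an adjustment set. The sequence is regular with $\kappa=2r$. All strata have $M_j\le2m+s$. The $q/|X|$ *rare* strata, those with $x=x_0$, have $M_j=M:=\eta m+s$.

In Eq. 7 the first term vanishes. The first coordinate of the last term is $\beta_j/2$, where $\beta_j=\sum_u\hat w_u/A_{ju}$. Hence

$$|\psi_j-\hat\phi_j|^2\ge\beta_j^2/8-|\xi_j|^2 .$$

By Jensen's inequality, $1/\beta_j\le\sum_u\hat w_uA_{ju}$. For rare $j$, the moment bounds in the proof of Lemma 7 give $\mathbb E[U_j/\beta_j^2]\le CM^2/s^2$ and $\mathbb E|\xi_j|^2\le C/M$. By Cauchy–Schwarz,

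$$\sum_{j\text{ rare}}\beta_j^2/U_j\ \ge\ (q/|X|)^2\Big/\sum_{j\text{ rare}}U_j/\beta_j^2 .$$

Markov's inequality now shows that, with probability at least $1-\alpha/2$,

$$F_\tau\ge cq\min(\tau n,M)\frac{s^2}{M^2}-Cq. \tag{11}$$

With probability at least $1-\alpha/2$, the $O_P(q)$ term in whichever of Eqs. 8 and 9 we use is at most $Cq$. These constants depend on $\alpha$, but not on $\eta$. We work on the intersection of the two events.

If $s\le\eta m$, then $\eta m\le M\le2\eta m$. In that case, for $\tau n\ge h$, Eq. 11 gives

$$F_\tau\ge cq\,\frac{h\sigma}{\eta m}-Cq. \tag{12}$$

Each term of the subsequence falls into one of three cases.

*Case 1: $s>\eta m$.* Let $t=\min(n,2m+s)\ge h$. Then $s/M\ge1/2$ and $\min(n,M)\ge\eta t/2$. Eqs. 8 and 11 give

$$\log B\le q(C+C\log t-c\eta t).$$

For any fixed $\eta$, this is at most $-q\log h$ once $h$ is large.

*Case 2: $s\le\eta m$ and $\Lambda\ge\log h$.* By Lemma 9, $(m/h)\log h\le L(1+\sigma)$, so $h\sigma/m\ge(\log h)/L-1$. Eqs. 8 and 12 give

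$$\log B\le Cq\log h-\frac{cq}\eta\Big(\frac{\log h}L-1\Big).$$

For small $\eta$ and large $h$, this is at most $-q\log h$.

*Case 3: $s\le\eta m$ and $\Lambda<\log h$.* Here $h=m$ and $\sum_j\log(M_j/m)\le q\log3-(q/|X|)\log(1/\eta)$. Eqs. 9 and 12 give

$$\tau\log B\le q\Big[CL(1+\sigma)-c\log\frac1\eta-\frac{c\sigma}\eta\Big]\le-qL(1+\sigma)$$

for small $\eta$. Since $\tau\log h=\max(1,\gamma)\le L(1+\sigma)$, we obtain $\log B\le-q\log h$.

A single $\eta$, depending only on $\alpha,L,|X|,r$, serves in all three cases. This proves (c).

Finally, $\Lambda/m\le2(\log h)/h\to0$, so (b) covers every sequence with $\liminf\Delta>0$. Parts (a) and (b) give consistency under Eq. 4, and part (c) rules it out otherwise. □

**Remark (other pseudo-counts).** The original theorem allows any positive pseudo-counts $\alpha_{jy}$. In its setting, $s=1$ and $I=\infty$, so does ours, provided that they stay in a compact subset of $(0,\infty)$. There, $B$ is the marginal likelihood of the pooled outcomes divided by those of the two samples. Since $\Gamma(t+\alpha)/\Gamma(t+1)\asymp(t+1)^{\alpha-1}$, the logarithm of a marginal likelihood with counts $t_{jy}$ changes by

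$$\sum_{j,y}(\alpha_{jy}-1)\log\frac{t_{jy}+1}{t_j+1}+O(q).$$

This is $O_P(q)$ by Eq. 5, so parts (a) and (b) are unaffected.

### A.2 Proof of Theorem 2

*(a)* We first show that a posterior draw satisfies

$$\mathbb E\,\mathrm{KL}(P\|P_\theta)\le\frac K{N_o+1}. \tag{13}$$

Consider one row of one conditional probability table. Let it have $l$ entries, true probabilities $p_v$, counts $t_v$ and total count $t$. With $H_i$ the harmonic numbers, $\mathbb E_\Pi[-\log\theta_v]=H_{t+l-1}-H_{t_v}$. Given $t$, the count $t_v$ is binomial. From $H_i=\int_0^1\frac{1-x^i}{1-x}dx$ we get

$$\mathbb E[H_{t_v}\mid t]=\sum_{i=1}^t\frac{1-(1-p_v)^i}i\ge H_t+\log p_v .$$

The expected divergence of the row, given $t$, is therefore at most $H_{t+l-1}-H_t\le(l-1)/(t+1)$. If the parent configuration has probability $\pi$, then $\pi\,\mathbb E[1/(t+1)]\le1/(N_o+1)$. Summing over rows with the chain rule proves Eq. 13.

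By data processing,

$$\mathrm{KL}(\phi_j^*\|\phi_j)\le\mathrm{KL}\big(P(\mathbf Z_o\mid z)\|P_\theta(\mathbf Z_o\mid z)\big)+\sum_uP(u\mid z)\,\mathrm{KL}\big(P(Y\mid j,u)\|P_\theta(Y\mid j,u)\big).$$

Multiply by $P(z)$, sum over $j$, and use $P(z,u)\le\kappa P(x,z,u)$. The chain rule gives

$$\sum_jP(z)\,\mathrm{KL}(\phi^*_j\|\phi_j)\le(|X|+\kappa)\,\mathrm{KL}(P\|P_\theta).$$

Since $Q(j)\le P(z)$ and $\psi=\phi^*$, part (a) follows from Eq. 13 and Lemma 5(iii).

*(b)* Suppose $\Delta\ge\epsilon>0$, and let $E=\{\theta:\sum_j|\phi_j-\phi_j^*|^2\le q\epsilon/4\}$. On $E$ we have $\sum_j|\phi_j-\psi_j|^2\ge q\epsilon/4$. All but $o_P(q)$ strata have $n_j\ge n/(2\kappa)$. By Lemma 5(ii), with probability tending to one, $T\ge cN_e$ throughout $E$.

We next bound $\Pi(E^c)$. By the triangle inequality, the decomposition in (a) also holds with total variation in place of KL. The average total variation between conditional laws is at most twice that between the joint laws. Since $P(z)\ge Q(j)\ge1/(\kappa q)$,

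$$\frac1q\sum_j|\phi_j-\phi^*_j|^2\le2\kappa\sum_jP(z)\,\mathrm{TV}(\phi_j,\phi_j^*)\le C\,\mathrm{TV}(P,P_\theta).$$

So $\mathrm{TV}(P,P_\theta)\ge c$ outside $E$.

We use a square-root likelihood argument in the manner of Walker and Hjort (2001). Let $\ell(\theta)$ be the likelihood of $D_o$, with true value $\ell^*$ and maximum $\ell_{\max}$. A row with total count $t$ has marginal likelihood

$$\binom{t+l-1}{l-1}^{-1}\binom t{t_1,\dots,t_l}^{-1},$$

which is at least $(t+1)^{-(l-1)}$ times its maximum likelihood. The marginal likelihood of $D_o$ is therefore at least $(N_o+1)^{-K}\ell_{\max}$.

Since $\ell(\theta)\le\ell_{\max}\sqrt{\ell(\theta)/\ell^*}$, the posterior density relative to the prior is at most $(N_o+1)^K\sqrt{\ell(\theta)/\ell^*}$. Moreover,

$$\mathbb E\sqrt{\ell(\theta)/\ell^*}=\Big(\sum\sqrt{PP_\theta}\Big)^{N_o}\le e^{-N_o\mathrm{TV}(P,P_\theta)^2/2}.$$

Thus $\mathbb E\,\Pi(E^c)\le(N_o+1)^Ke^{-cN_o}$.

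Because $K\log N_o=o(N_o)$, we get $\mathbb E_\Pi e^{-T}\le e^{-c\min(N_o,N_e)}$ with probability tending to one. Markov's inequality transfers this bound to the average over draws, with a smaller $c$. Lemma 5(i) finishes the proof, since $q\log n=o(\min(N_o,N_e))$. □

### A.3 Proofs of Proposition 3 and Corollary 4

**Proof of Proposition 3.** Name two states of each variable 0 and 1. If $\Delta=0$ for some split, then averaging over $\mathbf Z_b$ shows that

$$G=\sum_{\mathbf z}P(\mathbf z)P(Y=1\mid X=1,\mathbf z)-P(Y=1\mid do(X=1))$$

vanishes. On strictly positive tables, $G$ is a rational function. It suffices to show that it is not identically zero, because its zero set then has measure zero.

Choose a backdoor path $\pi$ that is open given $\mathbf Z$ and has as few colliders as possible. Call them $C_1,\dots,C_t$. From each, choose a shortest directed path to $\mathbf Z$. These paths avoid $X$ and $Y$, since $\mathbf Z$ is pre-treatment.

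The directed paths are disjoint and meet $\pi$ only at their starting points. Suppose first that one of them, from $C_i$, first returns to $\pi$ at $V$. Replace the part of $\pi$ between $C_i$ and $V$ by this directed segment. The result is an open backdoor path on which $C_i$ is no longer a collider. If $V$ becomes a new collider, acyclicity implies that the removed part contained another one. So the number of colliders falls, a contradiction. If two of the directed paths meet, the same shortcut replaces at least two colliders by one.

Let $O_0,\dots,O_t$ be the source nodes of $\pi$, in order from $X$. Define the tables as follows.

- The $O_i$ are independent fair coins, and $C_i=O_{i-1}O_i$, computed from its two parents on $\pi$.
- Every other node of $\pi$ and of the directed paths, except $X$, copies its parent on its path.
- $X$ equals 1 with probability $3/4$ if its parent on $\pi$ equals 1, and with probability $1/4$ otherwise. It equals 0 with the remaining probability.
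- All remaining nodes equal 0.

Then $Y=O_t$, and $\mathbf Z$ reveals exactly $(C_1,\dots,C_t)$. No mechanism uses $X$, so

$$G=\sum_{\mathbf z:P(\mathbf z)>0}P(\mathbf z)\,\frac{\mathrm{Cov}(O_0,O_t\mid\mathbf z)}{2P(X=1\mid\mathbf z)} .$$

If some $C_i=1$, then $O_{i-1}=O_i=1$, and $O_0$ and $O_t$ are conditionally independent. If all $C_i=0$, their joint table is proportional to $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)^t$. This matrix is nonsingular, including when $t=0$, so the covariance is nonzero. Exactly one term survives, and $G\neq0$.

Finally, let strictly positive tables approach these tables. Terms with limiting $P(\mathbf z)=0$ tend to zero. The others converge, because $P(X=1\mid\mathbf z)\ge1/4$ in the limit. Hence $G\ne0$ at some strictly positive tables. □

**Proof of Corollary 4.** Almost every choice of tables is strictly positive. By Proposition 3, almost every choice also has $\Delta=0$ exactly when $\mathbf Z$ is an adjustment set. Fix such tables.

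Here $q$ and $K$ are bounded. The condition $N_e=o(N_o\log N_o)$ implies both $N_e/N_o=o(\log N_e)$ and $\log N_e=o(N_o)$. So Theorem 2 gives the correct limit for each fixed network according to which $P$ factorizes. There are finitely many such networks, and the learned network is one of them with probability tending to one. A union bound completes the proof. □
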